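# Beyond Quadratics: Accelerated Rates for Unregularized Anderson Extrapolation of Coordinate Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertrand et al. (2022) proved a local Chebyshev rate for Anderson accelerated coordinate descent on piecewise quadratic problems. We prove a rate with the same exponent, for the same algorithm, on generic non-quadratic problems whose support is not too small. The extrapolation weights are not regularized, capped or assumed bounded. For sparse logistic regression with a support size in an explicit range, the result holds for almost every design matrix and every starting point. We also replace the prefactor $\sqrt{\kappa(H)}$ by one that stays bounded when the smallest eigenvalue of the Hessian $H$ tends to zero. Two examples show that neither genericity nor the prefactor can simply be dropped.

## 1 Introduction

Coordinate descent is the standard way to fit sparse generalized linear models, and Anderson extrapolation (Anderson, 1965) is a cheap way to speed it up. After every $M$ sweeps, a small least squares problem gives an affine combination of the last iterates. This point is kept if it lowers the objective. Bertrand and Massias (2021) proposed the scheme, and it is the inner solver of `skglm` (Bertrand et al., 2022).

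Proposition 13 of Bertrand et al. (2022) analyzes its version with forward and backward sweeps. Near a non-degenerate solution, it bounds the contraction per cycle of $M$ sweeps by

$$\sqrt{\kappa(H)}\;\frac{2\zeta^{M-1}}{1+\zeta^{2(M-1)}},\qquad \zeta=\frac{1-\sqrt{1-\rho}}{1+\sqrt{1-\rho}}. \tag{1}$$

Here $H$ is the Hessian on the support, $\kappa$ denotes the condition number, and $\rho$ is the local rate of one sweep. The datafit and the penalty must be piecewise quadratic, which excludes logistic regression.

The obstacle is the size of the weights. When the residuals are nearly dependent, the weights can be arbitrarily large and amplify the nonlinear terms. Analyses of nonlinear problems therefore constrain the weights or assume that they behave well. The solver does not constrain them, because regularization was found to slow it down (Bertrand and Massias, 2021).

We leave the algorithm unchanged and prove the following.

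- The rate $\zeta^{M-1}$ per cycle extends beyond piecewise quadratic problems and semi-convex penalties:
  - (a) it holds under an explicit condition on finitely many Taylor coefficients at the solution, if the support is large enough (Theorem 4);
  - (b) this condition fails only on a null set (Proposition 5);
  - (c) it holds for $\ell_1$-regularized logistic regression with almost every design, if the support size lies in an explicit range (Corollary 6).
- The prefactor can be bounded independently of the smallest eigenvalue of $H$ (Theorem 4). This improves (1) on ill-conditioned piecewise quadratic problems too.
- Without genericity, every extrapolation can be rejected (Proposition 7). Without its prefactor, (1) is false even for least squares (Proposition 8). The latter settles a point raised by Bertrand and Massias (2021), who suggested that the prefactor was an artefact of the proof.

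## 2 Framework and main result

### 2.1 Problem setting

We minimize $\Phi(\beta)=f(\beta)+\sum_{j=1}^p g_j(\beta_j)$ over $\mathbb R^p$.

**Assumption 1.** The function $f$ is $\mathcal C^1$, and $\nabla_jf$ is $L_j$-Lipschitz in the $j$-th coordinate, with $L_j>0$. Each $g_j$ is proper, lower semicontinuous and bounded below.

Fix a point $\hat\beta$. Its generalized support $\mathcal S$ is the set of $j$ such that $g_j$ is differentiable at $\hat\beta_j$. We write $s=|\mathcal S|$, and $\partial$ for the Fréchet subdifferential.

**Assumption 2 (Regular solution).**

1. For all $j$, $\hat\beta_j$ is the only element of $\mathrm{prox}_{g_j/L_j}(\hat\beta_j-\nabla_jf(\hat\beta)/L_j)$.
2. For $j\notin\mathcal S$, $-\nabla_jf(\hat\beta)$ is in the interior of $\partial g_j(\hat\beta_j)$.
3. The functions $f$ and $g_j$, $j\in\mathcal S$, are $\mathcal C^2$ near $\hat\beta$, and $H\triangleq\nabla^2_{\mathcal S,\mathcal S}\Phi(\hat\beta)\succ0$.

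For the semi-convex penalties of Bertrand et al. (2022), item 1 holds at every critical point, because the proximal problem is strongly convex. It also allows penalties such as $\ell_q$ with $0<q<1$. Items 2 and 3 follow from their other assumptions.

### 2.2 Algorithm

Updating coordinate $j$ means replacing $\beta_j$ by an element of $\mathrm{prox}_{g_j/L_j}(\beta_j-\nabla_jf(\beta)/L_j)$. A *sweep* updates the coordinates $1,\dots,p$ and then $p,\dots,1$. Throughout, $M\ge3$. The default in `skglm` is $M=5$.

> **Algorithm 1** (Bertrand et al., 2022). For $k=0,M,2M,\dots$, run the following *cycle*.
>
> 1. Compute $\beta^{(k+1)},\dots,\beta^{(k+M)}$ from $\beta^{(k)}$ by $M$ sweeps.
> 2. Let $U$ have columns $\beta^{(k+i)}-\beta^{(k+i-1)}$, $1\le i\le M$. Choose $c$ minimizing $\|Uc\|$ subject to $\sum_ic_i=1$.
> 3. Set $\beta^{\rm extr}=\sum_{i=1}^Mc_i\beta^{(k+i)}$.
> 4. If $\Phi(\beta^{\rm extr})<\Phi(\beta^{(k+M)})$, replace $\beta^{(k+M)}$ by $\beta^{\rm extr}$.

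When the minimizer in step 2 is not unique, any choice is allowed.

### 2.3 Analysis for non-quadratic problems

Near $\hat\beta$, a sweep sets the coordinates outside $\mathcal S$ to their values in $\hat\beta$. It then acts on $x=\beta_{\mathcal S}-\hat\beta_{\mathcal S}$ by a $\mathcal C^1$ map $\psi$ with $\psi(0)=0$ (Appendix A.1).

Let $d_j=L_j+g_j''(\hat\beta_j)$. Let $N$ be the lower triangular matrix with diagonal $(d_j)$ that agrees with $H$ below the diagonal. Put

$$\Lambda=\mathrm{diag}(2d_j-H_{jj}),\qquad P=N\Lambda^{-1}N^\top .$$

The Jacobian of $\psi$ at $0$ is $T=\mathrm{Id}-P^{-1}H$. It has an eigenbasis $v_1,\dots,v_s$ with eigenvalues $t_1,\dots,t_s\in[0,1)$, and $\rho=\max_jt_j$. With $\zeta$ as in (1), define

$$\chi=25\sqrt{\min\{\kappa(H),\kappa(P)\}},\qquad \gamma=\min\{\rho^M,\ \chi\zeta^M\}.$$

Our genericity condition uses Poincaré's normal form (see Arnold, 1988). For $\alpha\in\mathbb N^s$, write $t^\alpha=\prod_jt_j^{\alpha_j}$ and $|\alpha|=\sum_j\alpha_j$. Suppose that $\psi$ is $\mathcal C^{M-1}$ and that the numbers $t^\alpha$, $|\alpha|<M$, are distinct. Then there is a unique polynomial map $h(z)=\sum_{1\le|\alpha|<M}h_\alpha z^\alpha$ with $h_{e_j}=v_j$ and

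$$\psi(h(z))=h(t_1z_1,\dots,t_sz_s)+o(\|z\|^{M-1}). \tag{2}$$

Indeed, $(t^\alpha\,\mathrm{Id}-T)h_\alpha$ must be the coefficient of $z^\alpha$ in $(\psi-T)(h(z))$, which involves only terms of $h$ of lower degree. We write $h_\alpha=\sum_jh_{\alpha j}v_j$.

**Assumption 3 (Genericity).** The functions $f$ and $g_j$, $j\in\mathcal S$, are $\mathcal C^M$ near $\hat\beta$, and the following hold.

- **(G1)** The numbers $t^\alpha$, $|\alpha|<M$, are positive and distinct.
- **(G2)** For each $J\subset[s]$ of size $M-2$, consider the matrix with entries $t_j^{\,i}h_{\alpha j}$. Its rows are indexed by $j\notin J$. Its columns are indexed by the pairs $(\alpha,i)$ with $\mathrm{supp}\,\alpha\subset J$, $2\le|\alpha|<M$ and $0\le i<2M$. Every square submatrix of this matrix is invertible.

This condition concerns the problem and not the trajectory. It does not depend on the order or scaling of the $v_j$, and it is preserved by linear changes of variables in $\psi$. Finally, set

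$$s_M=\max\Big\{2M(M-2),\ M+\tfrac{4}{27}M^3\Big\},\qquad r=\Big\lfloor\frac{s+2}{M-1}\Big\rfloor-M+2 .$$

Thus $s_5=30$, and $s\ge s_M$ implies $r\ge M$.

**Theorem 4 (Local acceleration).** *Suppose that*

1. *Assumptions 1 and 2 hold;*
2. *the iterates of Algorithm 1 converge to $\hat\beta$.*

*Then $\beta^{(k)}_{\mathcal S^c}=\hat\beta_{\mathcal S^c}$ for all large $k$, and the following hold.*

*(a) If $f$ and $g_j$, $j\in\mathcal S$, are quadratic near $\hat\beta$, then for all large multiples $k$ of $M$,*

$$\|\beta_{\mathcal S}^{(k+M)}-\hat\beta_{\mathcal S}\|_H\le\gamma\,\|\beta_{\mathcal S}^{(k)}-\hat\beta_{\mathcal S}\|_H .$$

*(b) If Assumption 3 holds and $s\ge s_M$, then*

$$\limsup_{k\to\infty}\|\beta^{(k)}-\hat\beta\|^{M/k}\le\gamma^{1-1/r}\rho^{M/r}.$$

*In both cases, $\|\beta^{(k)}-\hat\beta\|=\mathcal O\big((\chi\zeta^{M-1})^{k/M}\big)$.*

Part (a) contains the setting of (1), since a piecewise quadratic function that is $\mathcal C^3$ near a point is quadratic there. The absolute constant is larger than in (1). In exchange, the proof accounts for rejected extrapolations, and the prefactor satisfies

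$$\chi\le50\,\omega\sqrt{\kappa(\Lambda)},\qquad \omega\triangleq\max_i\sum_j\frac{|H_{ij}|}{\sqrt{H_{ii}H_{jj}}}\le s . \tag{3}$$

For the $\ell_1$ penalty with equal constants $L_j$, this gives $\chi\le71\,\omega$, however large $\kappa(H)$ is.

The proof of (b) does not show that the weights are bounded. It shows that cycles harmed by large weights are rare. Such a cycle must start with its error concentrated on at most $M-2$ eigenvectors. Unless a very large gain follows, it ends with its error spread over almost all of them. A cycle with bounded weights removes at most $M-1$ eigenvectors, so many accelerated cycles must pass before the next harmful one.

**Proposition 5 (Assumption 3 is generic).** *Fix $\hat\beta$, $\nabla f(\hat\beta)$, the constants $L_j$, and penalties that are locally $\mathcal C^M$ on $\mathcal S$. Consider the Taylor coefficients of $f$ at $\hat\beta$, of orders $2$ to $M$ in the variables $\beta_{\mathcal S}$, for which $H\succ0$ and $H_{jj}\le d_j$ for all $j$. Those violating (G1) or (G2) form a Lebesgue null set.*

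Logistic regression reaches only a small family of Taylor coefficients, so it needs its own argument. Let $\varphi(u)=\log(1+e^{-u})$, and let $X\in\mathbb R^{n\times p}$ be the design matrix.

**Corollary 6 (Sparse logistic regression).** *Fix $\lambda>0$ and $y\in\{\pm1\}^n$. Let*

$$\Phi(\beta)=\sum_{i=1}^n\varphi(y_iX_{i:}\beta)+\lambda\|\beta\|_1,\qquad L_j=\|X_{:j}\|^2/4 .$$

*For almost every $X$, the minimizer $\hat\beta$ is unique and the following holds. If*

$$s_M\le s\le n-\tbinom{2M-3}{M-1},$$

*then Algorithm 1 converges to $\hat\beta$ from every starting point, at the rate of Theorem 4(b).*

For $M=5$, the condition reads $30\le s\le n-35$. All proofs are in Appendix A.

**Related work.** Steps 1 to 3 of Algorithm 1 are a form of cycled reduced rank extrapolation (Smith et al., 1987). Sidi (2020) analyzes it for nonlinear maps, assuming that certain Krylov matrices stay uniformly well conditioned along the run. Several tools used below are classical. These include Chebyshev comparison (Golub and Varga, 1961), the symmetric Gauss–Seidel preconditioner $P$ and its inner product (Saad, 2003), and the expansion of iterates into geometric sequences (Sidi, 2017). To our knowledge, using the normal form to limit how often large weights can do harm is new.

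### 2.4 Comparison with existing work

Table 1 lists local results for Anderson-type methods. They concern several different variants, so the relevant comparison is how they treat the weights. At depth one, no control of the weights is needed (Toth and Kelley, 2015; Quartz et al., 2026). That depth corresponds to $M=2$, where the difficulty studied here does not arise.

| Work | Problems | Treatment of the weights | Rate |
|---|---|---|---|
| Scieur et al. (2016) | smooth | regularized | Chebyshev, asymptotically |
| Sidi (2020) | smooth | conditioning assumed | Krylov bound |
| Bertrand et al. (2022) | piecewise quadratic | unconstrained | Chebyshev |
| Wei et al. (2023) | smooth | restart when ill conditioned | Krylov bound |
| Li et al. (2024) | partly smooth | assumed bounded | unaccelerated |
| Lerman and Zhang (2026) | differentiable | capped or assumed bounded | below the contraction factor |
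| Theorem 4 | locally quadratic, or generic | unconstrained | Chebyshev |

*Table 1: Local guarantees for Anderson-type methods.*

## 3 Counterexamples

Both examples have $g=0$ and satisfy Assumptions 1 and 2. In both, $U$ has full column rank in every cycle, so the weights are unique.

**Smoothness is not enough.** Some condition like Assumption 3 is needed, whatever the size of the support.

**Proposition 7.** *Let $p\ge M\ge3$ and $\rho\in(0,1)$. There are a strongly convex $\mathcal C^\infty$ function $f$, with $\kappa(H)=1$ and $T=\rho\,\mathrm{Id}$, and a starting point from which every extrapolation is rejected and $\|\beta^{(k)}-\hat\beta\|^{1/k}\to\rho$.*

**A prefactor is needed.** Let $\delta=1-\rho$. Without its prefactor, (1) would equal $1-2(M-1)^2\delta+\mathcal O(\delta^2)$. Plain sweeps give $\rho^M=1-M\delta+\mathcal O(\delta^2)$. The true rate can be arbitrarily close to the latter, to first order in $\delta$.

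**Proposition 8.** *Let $M\ge3$ and $\mu>M$. For every small $\delta>0$, there are a least squares problem with $2M-1$ unit-norm columns and $\rho=1-\delta$, and a starting point, with the following property. Every extrapolation is accepted, and every cycle multiplies the $H$-norm of the error by the same factor $1-\mu\delta+\mathcal O(\delta^2)$.*

**Conclusion and limitations.** The Chebyshev exponent of Anderson accelerated coordinate descent survives on generic non-quadratic problems, without any change to the algorithm. The rates are asymptotic and assume exact arithmetic. As with (1), they improve on $\rho^M$ only when $M$ is large enough to offset the prefactor. Theorem 4(b) does not cover supports smaller than $s_M$. Nor does it cover a quadratic datafit with the smallest admissible $L_j$ and a non-quadratic penalty, because $T$ is then singular.

## A Proofs

We identify weights $c$ with the polynomial $c(\tau)=\sum_{i=1}^Mc_i\tau^{i-1}$. The constraint in step 2 becomes $c(1)=1$.

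### A.1 Identification and local form of the sweep

Let $\hat z_j=\hat\beta_j-\nabla_jf(\hat\beta)/L_j$. As $z\to\hat z_j$, the proximal points of $z$ stay bounded, because $g_j$ is bounded below. By lower semicontinuity, their cluster points are proximal points of $\hat z_j$. They therefore converge to $\hat\beta_j$.

Let $j\notin\mathcal S$. By Assumption 2, there is $\eta>0$ such that, for $u$ near $\hat\beta_j$,

$$g_j(u)-g_j(\hat\beta_j)+\nabla_jf(\hat\beta)(u-\hat\beta_j)\ge\eta|u-\hat\beta_j| .$$

Hence $g_j(u)+\frac{L_j}2(u-z)^2$ exceeds its value at $\hat\beta_j$ by at least $(\eta-L_j|z-\hat z_j|)\,|u-\hat\beta_j|$. The proximal map is thus equal to $\hat\beta_j$ near $\hat z_j$.

For $j\in\mathcal S$, we have $d_j\ge H_{jj}>0$, and the proximal map is the local inverse of $u\mapsto u+g_j'(u)/L_j$. So $\psi$ is $\mathcal C^{k-1}$ when the data are $\mathcal C^k$, and it is linear near $0$ when they are quadratic.

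The linearized update is $x_j\leftarrow x_j-(Hx)_j/d_j$. Since $N+N^\top=H+\Lambda$,

$$T=(\mathrm{Id}-N^{-\top}H)(\mathrm{Id}-N^{-1}H)=\mathrm{Id}-P^{-1}H .$$

The two factors are adjoint for the $H$-inner product, and $P\succ0$. Hence $T$ is self-adjoint for this inner product, with spectrum in $[0,1)$.

To prove (3), let $\tilde N=\Lambda^{-1/2}N\Lambda^{-1/2}$, so that $P=\Lambda^{1/2}\tilde N\tilde N^\top\Lambda^{1/2}$. We have $\tilde N+\tilde N^\top\succeq\mathrm{Id}$, which gives $\|\tilde N^{-1}\|\le2$. Also $|\tilde N_{ij}|\le|H_{ij}|/\sqrt{H_{ii}H_{jj}}$, which gives $\|\tilde N\|\le\omega$. This proves (3).

Now assume that the iterates converge to $\hat\beta$. In late cycles, the output of every sweep agrees with $\hat\beta$ outside $\mathcal S$, and so does every affine combination of these outputs. This proves identification.

From then on, write $x_l=\beta_{\mathcal S}^{(lM)}-\hat\beta_{\mathcal S}$. We may assume that $x_l$ is never $0$, since $0$ is a fixed point. On the identified subspace, $\Phi-\Phi(\hat\beta)=\frac12\|x\|_H^2(1+o(1))$. If $y_l$ is the error of one of the two points compared in step 4, and $y_l\to0$, then

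$$\|x_{l+1}\|_H\le(1+o(1))\,\|y_l\|_H . \tag{4}$$

In the quadratic case, the term $o(1)$ is absent for large $l$.

### A.2 One linear cycle (Theorem 4(a))

**Lemma 9.** *Let $c$ minimize $\|(\mathrm{Id}-T)c(T)u\|$ among polynomials of degree less than $M$ with $c(1)=1$. Then*

$$\min\{\|Tc(T)u\|_H,\ \|T^Mu\|_H\}\le\gamma\|u\|_H .$$

*Proof.* We have $\|T^Mu\|_H\le\rho^M\|u\|_H$. So we may assume $0<\zeta^M\le1/25$, since otherwise $\gamma=\rho^M$.

Let $C_j$ be the Chebyshev polynomials of the first kind, and set

$$q_k(\tau)=\sum_{j=0}^k\zeta^{k-j}C_j(2\tau/\rho-1).$$

For $\tau\in[0,\rho]$, write $2\tau/\rho-1=\cos\vartheta$. From $\rho=4\zeta/(1+\zeta)^2$ we get

$$\sqrt{\frac{1-\tau}{1-\rho}}=\frac{|e^{\mathrm i\vartheta}-\zeta|}{1-\zeta},\qquad C_j(2/\rho-1)=\frac{\zeta^j+\zeta^{-j}}2 .$$

Summing geometric series gives

$$|q_k(\tau)|\le\frac{1+\zeta^{k+1}}{|e^{\mathrm i\vartheta}-\zeta|},\qquad q_k(1)\ge\frac{\zeta^{-k}(1-\zeta^{2k+2})}{2(1-\zeta^2)} .$$

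Therefore

$$\sqrt{\frac{1-\tau}{1-\rho}}\;\frac{|q_k(\tau)|}{q_k(1)}\le\frac{2(1+\zeta)\zeta^k}{1-\zeta^{k+1}} .$$

Let $q$ be the product of the polynomials $q_k/q_k(1)$ for $k=\lfloor\frac{M-1}2\rfloor$ and $k=\lceil\frac{M-1}2\rceil$. Then $q(1)=1$, $\deg q<M$, and on $[0,\rho]$,

$$\rho\,\frac{1-\tau}{1-\rho}\,|q(\tau)|\le\frac{16\zeta^M}{(1-\zeta^{M/2})^2}\le25\zeta^M. \tag{5}$$

Let $A=\mathrm{Id}-T$, and let $(G,\theta)$ be $(H,1)$ or $(P,\frac12)$. In both cases $\|Ax\|_G=\|A^\theta x\|_H$. The minimality of $c$ yields

$$(1-\rho)^\theta\|c(T)u\|_H\le\|Ac(T)u\|_G\le\sqrt{\kappa(G)}\,\|A^\theta q(T)u\|_H .$$

Since $(1-\tau)/(1-\rho)\ge1$ on $[0,\rho]$ and $\|T\|_H=\rho$, (5) gives $\|Tc(T)u\|_H\le25\sqrt{\kappa(G)}\,\zeta^M\|u\|_H$. ∎

When $\psi$ is linear, $Uc=(T-\mathrm{Id})c(T)x_l$ and the extrapolated error is $Tc(T)x_l$. Lemma 9 and (4) prove Theorem 4(a).

### A.3 Cycles with large weights (Theorem 4(b))

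The *grade* of a vector is its number of nonzero coordinates in the basis $(v_j)$. We use (G2) through the following consequence.

**Lemma 10.** *Let $|J|=M-2$. Let $Q_\alpha$ be polynomials of degree less than $2M$, indexed by $\alpha$ with $\mathrm{supp}\,\alpha\subset J$ and $2\le|\alpha|<M$. Suppose that they have $\nu\ge1$ nonzero coefficients in total. Then $\sum_\alpha Q_\alpha(t_j)h_{\alpha j}\ne0$ for at least $s-M+3-\nu$ indices $j\notin J$.*

*Proof.* Otherwise the sum vanishes for $\nu$ indices outside $J$, and the matrix in (G2) has a singular $\nu\times\nu$ submatrix. ∎

We will prove that

$$\limsup_{l\to\infty}\frac{\|x_{l+r}\|_H}{\|x_l\|_H}\le\gamma^{r-1}\rho^M . \tag{6}$$

**Conventions.** Choose a sequence of indices $l$ realizing this limit superior, and consider the window of cycles $l,\dots,l+r-1$. Pass to a subsequence along which the outcome of step 4 is constant at each position of the window. We also arrange that each of the finitely many bounded vectors and nonnegative scalars used below converges, scalars being allowed to tend to $\infty$. From now on, a *cycle* is one position of the window, followed along this subsequence. The symbols $o$, $\lesssim$ and $\asymp$ refer to this limit.

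Consider a cycle with initial error $x$ and final error $x^+$, and let $\varepsilon=\|x\|_H$. Its *direction* is $u=\lim x/\varepsilon$, and its *ratio* is $\lim\|x^+\|_H/\varepsilon$. By (4), every ratio is at most $\rho^M$. If one ratio is zero, (6) holds. **We therefore assume that all $r$ ratios are positive.**

A cycle is *tame* if its weights converge, and *wild* if $\|c\|\to\infty$. In both cases, the columns of $U/\varepsilon$ converge to $(T-\mathrm{Id})T^{i-1}u$, $1\le i\le M$.

**Lemma 11.** *A tame cycle has ratio at most $\gamma$, and its direction has grade at least $M$. The grade of the next direction is smaller by at most $M-1$.*

*Proof.* The limit $\bar c$ of the weights is a minimizer as in Lemma 9, and $x^{\rm extr}/\varepsilon\to T\bar c(T)u$. Lemma 9 and (4) bound the ratio.

If $u$ had grade less than $M$, some admissible polynomial would annihilate it. Then $\bar c(T)u=0$ and the ratio would be zero.

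Finally, the next direction is proportional to $T^Mu$ or to $T\bar c(T)u$. The matrix $T$ is invertible with simple eigenvalues, and $\bar c$ has at most $M-1$ roots. ∎

**Structure of a wild cycle.** Let $a=\lim c/\|c\|$. It is a nonzero polynomial of degree less than $M$ with $a(1)=0$. So it has at most $M-2$ other roots.

By minimality, $\|Uc\|=\mathcal O(\varepsilon)$. Dividing by $\varepsilon\|c\|$ gives $a(T)u=0$. Hence an admissible polynomial annihilates $u$, and comparing $c$ with it yields

$$\mathrm{grade}(u)\le M-2,\qquad\|Uc\|=o(\varepsilon). \tag{7}$$

The map $h$ is a local diffeomorphism, so $x=h(z)$ with $\|z\|\asymp\varepsilon$. By (2) and the local Lipschitz continuity of $\psi$,

$$\psi^i(x)=\sum_{1\le|\alpha|<M}(t^\alpha)^iz^\alpha h_\alpha+o(\varepsilon^{M-1}),\qquad0\le i\le2M. \tag{8}$$

For $1\le|\alpha|<M$, set

$$b_\alpha=z^\alpha c(t^\alpha),\qquad\sigma=\|b\|/\|c\| .$$

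Choose $j$ with $|z_j|\asymp\varepsilon$. One of the $M-1$ numbers $t_j,t_j^2,\dots,t_j^{M-1}$ is not a root of $a$, so $\sigma\gtrsim\varepsilon^{M-1}$. The remainders in (8) therefore stay negligible after multiplication by the weights:

$$Uc=\sum_\alpha b_\alpha(t^\alpha-1)h_\alpha+o(\|b\|),\qquad x^{\rm extr}=\sum_\alpha b_\alpha t^\alpha h_\alpha+o(\|b\|). \tag{9}$$

If $\|b\|=o(\varepsilon)$, then (9) and (4) make the ratio zero. So $\|b\|\gtrsim\varepsilon$. With $\bar b=\lim b/\|b\|$, (7) and (9) give

$$\sum_\alpha\bar b_\alpha(t^\alpha-1)h_\alpha=0 . \tag{10}$$

Next we show that (10) has few nonlinear terms. Let

$$O=\{\alpha:\ 1\le|\alpha|<M,\ |z^\alpha|/\sigma\to\infty\},\qquad m=|O| .$$

For $\alpha\in O$, we have $|c(t^\alpha)|/\|c\|\le\sigma/|z^\alpha|\to0$, so $a(t^\alpha)=0$. By (G1), $m\le M-2$.

Let $\mathcal A$ be the set of $\alpha$ with $2\le|\alpha|<M$ such that every $\alpha'\le\alpha$, other than $0$ and $\alpha$, lies in $O$. Each element of $\mathcal A$ is a sum of two elements of $O$, so

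$$|\mathcal A|\le m(m+1)/2\le(M-1)(M-2)/2 .$$

Fix a set $J$ of size $M-2$ containing every $j$ with $e_j\in O$. All elements of $\mathcal A$ are supported in $J$.

If $|\alpha|\ge2$ and $\bar b_\alpha\ne0$, then $|z^\alpha|\gtrsim\sigma$. Since $z\to0$, this implies $\alpha\in\mathcal A$. In coordinates, (10) thus reads

$$(1-t_j)\,\bar b_{e_j}=\sum_{\alpha\in\mathcal A}\bar b_\alpha(t^\alpha-1)h_{\alpha j},\qquad j\in[s]. \tag{11}$$

As $\bar b\neq0$, it follows that $\bar b_\alpha\ne0$ for some $\alpha\in\mathcal A$.

**Lemma 12.** *If a wild cycle accepts its extrapolation, the next direction has grade at least $s+2-(M-1)^2$.*

*Proof.* By (9) and (10), $x^{\rm extr}/\|b\|$ converges to

$$w=\sum_\alpha\bar b_\alpha t^\alpha h_\alpha=\sum_\alpha\bar b_\alpha h_\alpha .$$

Subtract $T$ times the second expression from the first. The linear terms cancel, leaving

$$(\mathrm{Id}-T)w=\sum_{\alpha\in\mathcal A}\bar b_\alpha(t^\alpha\,\mathrm{Id}-T)h_\alpha .$$

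Lemma 10 applies with $1\le\nu\le(M-1)(M-2)$. So $w$ has grade at least $s+2-(M-1)^2>0$, and the next direction is proportional to $w$. ∎

**Lemma 13.** *A wild cycle that is not the last of the window accepts its extrapolation.*

*Proof.* Suppose that it rejects it. The next direction is then proportional to $T^Mu$ and has grade at most $M-2$. By Lemma 11, the next cycle is wild. We denote its quantities with primes. The analysis above used only the expansion (8), so it applies to this cycle with $z'_j=t_j^Mz_j$.

We first show that $\sigma\asymp\sigma'$. By (11) and Lemma 10, $\bar b_{e_j}\neq0$ for at least $s-M+3-|\mathcal A|$ indices. This number exceeds $M-2$, because $s\ge2M(M-2)$. So one of these indices has $e_j\notin O'$, and for it

$$\sigma\lesssim|z_j|\asymp|z'_j|\lesssim\sigma' .$$

Exchanging the two cycles gives the reverse bound. Hence $O'=O$, $\mathcal A'=\mathcal A$, and $\theta=\lim\sigma/\sigma'$ is positive and finite.

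By definition, $c(t_j)b'_{e_j}=t_j^Mc'(t_j)b_{e_j}$. Dividing by $\|c\|\|b'\|$ and passing to the limit gives

$$a(t_j)\,\bar b'_{e_j}=\theta\,t_j^Ma'(t_j)\,\bar b_{e_j}. \tag{12}$$

Both $a$ and $a'$ are divisible by $(\tau-1)\prod_{\alpha\in O}(\tau-t^\alpha)$. By (G1), this factor does not vanish at $t_j$ for $j\notin J$. Let $\tilde a$ and $\tilde a'$ be the quotients, which have degree at most $M-2-m$. Substituting (11) for both cycles into (12), we obtain

$$\sum_{\alpha\in\mathcal A}Q_\alpha(t_j)h_{\alpha j}=0\quad\text{for all }j\notin J,\qquad Q_\alpha(\tau)=(t^\alpha-1)\big(\bar b'_\alpha\tilde a(\tau)-\theta\,\bar b_\alpha\tau^M\tilde a'(\tau)\big).$$

The two terms of $Q_\alpha$ involve different powers of $\tau$, so the $Q_\alpha$ are not all zero. Their total number of nonzero coefficients satisfies

$$\nu\le m(m+1)(M-1-m)\le\tfrac4{27}M^3\le s-M .$$

This contradicts Lemma 10. ∎

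*End of the proof of Theorem 4(b).* Consider the first wild cycle of the window, if there is one, and suppose that it is not the last cycle. By Lemmas 12 and 13, the next direction has grade at least

$$s+2-(M-1)^2\ge(r-1)(M-1).$$

By induction, using (7) and Lemma 11, the $i$-th following cycle of the window has a direction of grade at least $(r-i)(M-1)\ge M-1$, and is therefore tame.

So the window contains at most one wild cycle. Its ratio is at most $\rho^M$, and all other ratios are at most $\gamma\le\rho^M$. This proves (6).

The errors inside cycle $l$ are $\mathcal O(\|x_l\|)$, so (6) gives the bound on the limit superior in (b). Finally, $r\ge M$ and $\gamma\le1<\chi$ imply

$$\gamma^{1-1/r}\le(\chi\zeta^M)^{1-1/M}<\chi\zeta^{M-1}.$$

This gives the last assertion of the theorem in case (b). In case (a), it follows from $\gamma\le\chi\zeta^{M}$. ∎

### A.4 Genericity (Proposition 5)

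We treat two families of local sweeps together.

- **Family I** is that of Proposition 5. After removing a null set, its parameters range over the open convex set where $H\succ0$ and $H_{jj}<d_j$ for all $j$.
- **Family II** is indexed by the matrices $Z\in\mathbb R^{n\times s}$ with nonzero columns, where $n\ge s+\binom{2M-3}{M-1}$. Here $f(x)=\sum_i\varphi(Z_{i:}(\mathbf 1+x))$ and $d_j=L_j=\|Z_{:j}\|^2/4$. The update is $x_j\leftarrow x_j-(\nabla_jf(x)-\nabla_jf(0))/L_j$.

In both families, the Taylor coefficients of $\psi$ of order less than $M$ are analytic in the parameter. The next lemma contains Proposition 5.

**Lemma 14.** *In both families, (G1) and (G2) hold for almost every parameter.*

*Proof.* Call a parameter *good* if both conditions hold. Good parameters form an open set.

**Step 1: one good parameter is enough.** Almost every line through a good parameter meets the parameter set in an interval. Along this interval, $T$ is similar, through $\Lambda^{-1/2}N^\top$, to an analytic family of symmetric matrices. By Rellich's theorem (Kato, 1976, Ch. II, §6), such a family has eigenvalues and an eigenbasis that are analytic on the whole interval.

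The $t_j$ and the differences $t^\alpha-t^{\alpha'}$ are then analytic, and the minors in (G2) are meromorphic. None is identically zero, so the interval contains only countably many parameters that are not good. Integration in polar coordinates shows that almost every parameter is good.

**Step 2: reduction to one minor.** Choose a base parameter for which $f$ is separable. In Family I, take a diagonal quadratic. In Family II, take $Z$ diagonal in its first $s$ rows and zero below. Then $T$ is diagonal, with $\sqrt{t_j}=1-H_{jj}/d_j$. These numbers can be chosen freely in $(0,1)$, and we choose them so that (G1) holds.

On a small ball around the base parameter, (G1) persists and all minors in (G2) are analytic. There are finitely many minors. It therefore suffices to show that each of them is nonzero somewhere in the ball. Fix $J$ and one square submatrix.

**Step 3: a supply of perturbations.** We claim that there are parameters arbitrarily close to the base parameter with the following two properties. First,

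$$f(x)=f_J(x_J)+\sum_{j\notin J}f_j(x_j).$$

Second, a perturbation of size $\eta$ can add $\eta R_j(x_J)+\mathcal O(\eta^2)$ to $\nabla_jf(x)-\nabla_jf(0)$, simultaneously for all $j\notin J$. Here $R_j(0)=0$, and the Taylor coefficients of the $R_j$ of orders $1$ to $M-1$ are arbitrary.

In Family I, add $\eta\sum_{j\notin J}x_jR_j(x_J)$ to the base function.

In Family II, consider the functions of $w\in\mathbb R^J$ given by

$$w\mapsto w^\alpha\varphi^{(|\alpha|+1)}(\langle w,\mathbf 1\rangle),\qquad1\le|\alpha|<M .$$

They are linearly independent on every ball. Indeed, a linear relation would extend to $\mathbb R^J$ by analyticity. It would read $\sum_kp_k(w)\varphi^{(k+1)}(\langle w,\mathbf 1\rangle)=0$, with $p_k$ homogeneous of degree $k$. Put $w=uw_0$ with $\langle w_0,\mathbf 1\rangle=1$. The function $u^k\varphi^{(k+1)}(u)$ has a pole of order $k+1$ at $u=\mathrm i\pi$. So every $p_k(w_0)$ vanishes, and hence every $p_k$ vanishes.

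Up to factorials, these functions are the Taylor coefficients of $x_J\mapsto\varphi'(\langle w,\mathbf 1+x_J\rangle)$. There are $\binom{2M-3}{M-1}-1$ of them. We can thus choose that many arbitrarily small vectors $w_i$ whose coefficient vectors form a basis. Put the $w_i$ in zero rows of $Z$, in the columns $J$. Perturbing these rows by $Z_{ij}=\eta\theta_{ij}$, $j\notin J$, produces

$$R_j(x_J)=\sum_i\theta_{ij}\big[\varphi'(\langle w_i,\mathbf 1+x_J\rangle)-\varphi'(\langle w_i,\mathbf 1\rangle)\big].$$

This proves the claim.

**Step 4: effect on the normal form.** Take each $R_j$ without linear term. Then $H$, $T$ and the eigenvector matrix are block diagonal with respect to $(J,J^c)$, up to $\mathcal O(\eta^2)$. Normalize so that $v_j=e_j+\mathcal O(\eta)$ for $j\notin J$.

Let $z$ be supported in $J$. At $\eta=0$, so is $h(z)$. For $j\notin J$, write the $j$-th Cartesian coordinate of $h(z)$ as $\eta\,y_j(z)+\mathcal O(\eta^2)$, where $y_j(z)=\sum_{|\alpha|\ge2}y_{\alpha j}z^\alpha$. The block structure gives

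$$h_{\alpha j}=\eta\,y_{\alpha j}+\mathcal O(\eta^2).$$

To first order in $\eta$, each of the two updates of coordinate $j$ is $x_j\leftarrow\sqrt{t_j}\,x_j-\eta R_j(x_J)/d_j$. Let $k_j(z)$ and $\tilde k_j(z)$ be the values of $x_J$ at these two updates, in the unperturbed sweep started from $h(z)$. Up to order $M-1$ in $z$, (2) gives

$$y_j(t_1z_1,\dots,t_sz_s)-t_jy_j(z)=-\frac{\sqrt{t_j}\,R_j(k_j(z))+R_j(\tilde k_j(z))}{d_j}.$$

At the base parameter, the linear parts of $k_j$ and $\tilde k_j$ are diagonal with positive entries, and $t^\alpha\ne t_j$. On monomials of degrees $2$ to $M-1$, ordered by degree, the linear map $R_j\mapsto y_j$ is therefore triangular with nonzero diagonal. It stays invertible for nearby parameters. By Step 3, all the numbers $y_{\alpha j}$ can be prescribed freely.

Now match the rows of the chosen submatrix one to one with its columns. Set $y_{\alpha j}=1$ if row $j$ is matched with a column of the form $(\alpha,i)$, and $y_{\alpha j}=0$ otherwise. Divided by $\eta$, the submatrix converges, up to permutations, to a block diagonal matrix with one square block for each $\alpha$.

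Each block has entries $t_j^{\,i}$, with distinct positive $t_j$ and distinct exponents $i$. It is invertible, because by Descartes' rule a nonzero polynomial with at most $k$ terms has fewer than $k$ positive roots. So the minor is nonzero for small $\eta\ne0$. ∎

### A.5 Sparse logistic regression (Corollary 6)

Absorb the labels into the rows of $X$, and write $F(u)=\sum_i\varphi(u_i)$. Assumption 1 holds because $0<\varphi''\le1/4$.

**Assumption 2.** For a differentiable, strictly convex $F$ and almost every $X$, the function $F(X\beta)+\lambda\|\beta\|_1$ has a unique minimizer, with at most $\min(n,p)$ nonzero entries (Tibshirani, 2013, Lemma 5). For almost every $X$, any $\min(n,p)$ columns are independent, so $H\succ0$. Item 1 follows from convexity.

For item 2, fix $\mathcal S$ and $j\notin\mathcal S$. If the support is $\mathcal S$, then $X\hat\beta$ is the unique optimal fit using the columns in $\mathcal S$. It therefore does not depend on $X_{:j}$. By Fubini's theorem, the equality $|X_{:j}^\top\nabla F(X\hat\beta)|=\lambda$ holds only on a null set.

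**Assumption 3.** Fix a support of size $s\le n-\binom{2M-3}{M-1}$ and a sign pattern. Let $Z=X_{:\mathcal S}\,\mathrm{diag}(\hat\beta_{\mathcal S})$. The change of variables $\beta_j=\hat\beta_j(1+x_j)$ turns the local sweep into the member of Family II indexed by $Z$. Stationarity gives

$$|\hat\beta_j|=-Z_{:j}^\top\nabla F(Z\mathbf 1)/\lambda .$$

Thus $X_{:\mathcal S}$ is a smooth function of $Z$, on the open set where these quantities are positive. A smooth map between spaces of equal dimension sends null sets to null sets. By Lemma 14, Assumption 3 fails only for a null set of designs. We then take the union over the finitely many supports and sign patterns.

**Convergence.** The objective is coercive and nonincreasing along the iterates. Each cycle decreases it at least as much as its first sweep, and the sweep is a continuous map. So a sweep from any cluster point of $(\beta^{(lM)})$ leaves $\Phi$ unchanged.

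An update that moves coordinate $j$ by $\Delta$ decreases $\Phi$ by at least $L_j\Delta^2/2$. The cluster point is therefore fixed by every update, and equals $\hat\beta$. Hence the iterates converge to $\hat\beta$, and Theorem 4(b) applies. ∎

### A.6 Failure without genericity (Proposition 7)

We first prescribe the iterates and then construct $f$. Let $\beta^{(k)}=\rho^k\mathbf 1+y^{(k)}$, where $y^{(k)}\perp\mathbf 1$, $y^{(lM)}=0$, and

$$[y^{(lM+1)},\dots,y^{(lM+M-1)}]=\eta e^{-l^2}Y_l,\qquad\|Y_l\|\le2 .$$

The number $\eta>0$ is small and depends only on $\rho$ and $M$. Let $Dc=(c_i-c_{i+1})_{i<M}$. In cycle $l$,

$$Uc=\rho^{lM}(\rho-1)c(\rho)\mathbf 1+\eta e^{-l^2}Y_lDc,\qquad\beta^{\rm extr}=\rho^{lM+1}c(\rho)\mathbf 1+\eta e^{-l^2}Y_l\,(c_i)_{i<M}.$$

**Choice of $Y_l$.** Let $a(\tau)=(\tau-\rho)(\tau-1)$ and $c^*(\tau)=\frac{\tau-\rho}{1-\rho}+R\,a(\tau)$. Let $Y_l$ be the orthogonal projector of $\mathbb R^{M-1}$ onto $(Dc^*)^\perp$, followed by an isometry into $\mathbf 1^\perp$. The kernel of $Y_lD$ is spanned by $c^*$ and the constant vector. The polynomial of the constant vector does not vanish at $\rho$. So $\ker U$ is spanned by $c^*$, which is the unique optimal weight vector.

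The vectors $(a_i)_{i<M}$ and $Da$ are independent, since their first two entries are $(\rho,-1-\rho)$ and $(1+2\rho,-2-\rho)$. Hence $\|\beta^{\rm extr}\|\to\infty$ as $R\to\infty$. Choose $R$, depending on $l$, so that

$$\|\beta^{\rm extr}\|^2>2p/(1-\sqrt\rho). \tag{13}$$

Since $U$ is injective on $\{\sum_ic_i=0\}$, the optimal weights vary continuously with $Y_l$. Perturb $Y_l$ slightly so that it has full column rank and (13) still holds. Then $U$ has full column rank.

**Choice of $f$.** Let $B$ be smooth, compactly supported in $(\rho,1)$, and equal to $1$ near $\sqrt\rho$. Define $f=\sum_jf_j(\beta_j)$ by $f_j(0)=0$ and

$$f_j'(u)=(1-\sqrt\rho)u-\sum_{k\ge0}\big(y_j^{(k+1)}-\rho y_j^{(k)}\big)B(u/\rho^k).$$

The coefficients decay faster than any geometric sequence. So the series is $\mathcal C^\infty$, and all its derivatives vanish at $0$. For small $\eta$, we have $(1-\sqrt\rho)/2\le f_j''\le1$.

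Take $L_j=1$. Then $\hat\beta=0$, $H=(1-\sqrt\rho)\mathrm{Id}$ and $T=\rho\,\mathrm{Id}$. For small $\eta$, the first update of coordinate $j$ sends $\beta_j^{(k)}$ to $\sqrt\rho\,\beta_j^{(k)}$, and the second sends this value to $\beta_j^{(k+1)}$. By (13),

$$f(\beta^{\rm extr})>p/2\ge f(\beta^{(0)}),$$

so every extrapolation is rejected. ∎

### A.7 Failure without a prefactor (Proposition 8)

**The spectrum and the weights.** Let $t_1=\rho=1-\delta$, and fix $1>t_2>\dots>t_M>0$ independently of $\delta$. Set

$$\pi_i=\prod_{j\ne i}\frac{1-t_j}{t_i-t_j},$$

so that $q(1)=\sum_i\pi_iq(t_i)$ whenever $\deg q<M$. Let $\epsilon_1=\epsilon_2=1$, and $\epsilon_i=(-1)^{i-1}$ for $i\ge3$. Define $\gamma_0$ by $1/\gamma_0=\sum_i\epsilon_i\pi_i/t_i$. The polynomial $c$ of degree less than $M$ with $t_ic(t_i)=\epsilon_i\gamma_0$ then satisfies $c(1)=1$.

For $i\ge2$, let $\tilde\pi_i$ be the product $\pi_i$ without its factor $j=1$. Expanding in $\delta$ gives $\gamma_0=1-\mu_0\delta+\mathcal O(\delta^2)$, where

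$$\mu_0=1+\sum_{j\ge3}\frac1{1-t_j}+\frac{1-\tilde\pi_2/t_2}{1-t_2}+\sum_{i\ge3}\frac{|\tilde\pi_i|}{t_i(1-t_i)} .$$

This quantity tends to $0$ as $t_2\to1$, and to $\infty$ as $t_M\to0$. By continuity, we can choose $t_2,\dots,t_M$ so that $\mu_0=\mu$.

Put $w_i=\pi_ic(t_i)$. As $\delta\to0$, we have $w_1\to1$ and $w_i=\mathcal O(\delta)$ for $i\ge2$. Moreover, $w_2<0$, and $w_i>0$ for $i\ge3$.

**The problem.** Take $f(\beta)=\frac12\|H^{1/2}\beta\|^2$ and $L_j=1$, with $H$ block diagonal. For each $i\ge3$, include a $2\times2$ block with unit diagonal and off-diagonal entries $\sqrt{t_i}$. Its sweep has eigenvalues $0$ and $t_i$. The last block is

$$\begin{pmatrix}1&a&b\\a&1&a\\b&a&1\end{pmatrix},\qquad a=(\rho t_2)^{1/4},\quad b=a^2-\sqrt\rho+\sqrt{t_2}.$$

Its determinant is $\delta(1-t_2)$ and $a<1$. So it is positive definite, with smallest eigenvalue at least $\delta(1-t_2)/9$. Direct substitution shows that its sweep has eigenvalues $0$, $\rho$ and $t_2$, the last two with eigenvectors

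$$v=\Big(\sqrt\rho,\ -\frac{b+\sqrt\rho}a,\ 1\Big),\qquad v'=\Big(-\sqrt{t_2},\ -\frac{b-\sqrt{t_2}}a,\ 1\Big).$$

Their inner product is $\sqrt{t_2}-\sqrt\rho$. Their cosine is therefore $-\xi$, where $\xi>0$ stays bounded away from $0$ as $\delta\to0$.

**The starting point.** The equation

$$\frac{\theta(\theta-\xi)}{1-\xi\theta}=\frac{w_2}{w_1}$$

has a solution $\theta>0$ with $\theta=\mathcal O(\delta)$. Let $K=(1-\xi\theta)/w_1$, $u_1=v/\|v\|$ and $u_2=\theta v'/\|v'\|$. For $i\ge3$, let $u_i$ be an eigenvector for $t_i$ with $\|u_i\|^2=Kw_i$. Then

$$\Big\langle u_i,\sum_ju_j\Big\rangle=Kw_i\qquad\text{for all }i. \tag{14}$$

Start from $x=\sum_ix^i$, where $x^i=u_i/\big((t_i-1)c(t_i)\big)$. For any polynomial $q$ of degree less than $M$, we have $Uq=\sum_iq(t_i)u_i/c(t_i)$. So $U$ has full column rank. By (14), $\langle Uq,Uc\rangle=Kq(1)$, which shows that $c$ is optimal. The extrapolated point is $\gamma_0\sum_i\epsilon_ix^i$.

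The $x^i$ are $H$-orthogonal, with $\|x^1\|_H^2\gtrsim1/\delta$ and $\|x^i\|_H^2=\mathcal O(\delta)$ for $i\ge2$. Since $\mu>M$, for small $\delta$,

$$\|T^Mx\|_H\ge\rho^M\big(1-\mathcal O(\delta^2)\big)\|x\|_H>\gamma_0\|x\|_H .$$

So the extrapolation is accepted. It rescales $x$ by $\gamma_0$ and changes signs only in the $2\times2$ blocks. These operations preserve both the optimality of $c$ and the last inequality. Every later cycle therefore behaves in the same way. ∎
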